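\documentclass{article}

\usepackage[letterpaper,textwidth=5.5in,textheight=9in,centering]{geometry}
\usepackage{times}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{\scshape A Short Proof of Uniform Approximation\\
with Birth--Death Markov Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jia and Xiao proved that a finite-state continuous-time Markov chain (CTMC), with rates affine in its input, can match any continuous, nonnegative, nondecreasing activation on a compact interval to arbitrary accuracy through its stationary spike flux. Their argument attaches refractory states to a binomial chain, inverts the resulting saturation, and invokes Bernstein's approximation theorem. We give a proof that needs none of these steps. Our neuron is a birth--death chain that spikes at every downward step. Its stationary law is exactly a sampled Gaussian, whatever the activation. The flux is therefore a Gaussian-weighted average of freely chosen spike rates, and the theorem follows from uniform continuity. No approximation theorem or moment calculation is used. For Lipschitz activations, the same chain attains error $\varepsilon$ with $O(\varepsilon^{-2})$ states.
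\end{abstract}

\section{Introduction}
Rate-coded conversion of an artificial neural network into a spiking one replaces each activation function by the firing curve of a neuron. \citet{jia2026} showed that finite-state Markov neurons with affine transition rates can do this, to any accuracy, for all continuous nonnegative nondecreasing activations on a compact interval. In their construction, firing sends the neuron into a refractory state, so the spike rates distort the stationary law. Their proof computes this distortion, cancels it, and passes the approximation problem to Bernstein's theorem. Can the neuron be chosen so that the approximation is visible directly?

We show that it can. We place the activation values on the edges of a path, as factors common to the two directions, so that they have no effect on the stationary law. We then choose that law to be a Gaussian whose center is proportional to the logarithm of the input. This choice makes the upward rates linear in the input, and its concentration can be read from its formula.

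This note makes two contributions:
1.~We give a short, self-contained proof of the full theorem of Jia and Xiao, consisting of one detailed-balance check and one estimate.
2.~We show that the same neuron retains their order of approximation for Lipschitz activations.

\section{Related Work}
\paragraph{Finite-state function approximation.}
The closest work is \citet[Theorem~1 and Appendix~B]{jia2026}, which contains the only earlier proof of the theorem that we know. We keep its idea of a birth--death chain whose position tracks the input and determines the spike rate. Stochastic computing has long used counters in a similar way \citep{gaines1969,saraf2016,ardakani2020}. Our flux is a ratio of polynomials with nonnegative coefficients. Related ratios are used as universal approximators by \citet{calafiore2019} and, for reaction networks, by \citet{briat2026}. We use none of these results.

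\paragraph{Detailed balance and Gaussian averages.}
Our ingredients are classical. Multiplying both rates of an edge by the same positive factor preserves the equilibrium of a reversible chain \citep{kelly1979}. Equilibrium weights that are exponential in the logarithm of an input are familiar from ligand binding; see \citet{owen2021}. Normalized kernel averages go back to \citet{nadaraya1964} and \citet{watson1964}, and approximation by Gaussian smoothing, with a split into near and far points, to \citet{weierstrass1885}. Our contribution is a neuron with affine rates whose spike flux is exactly such an average.

\section{Birth--Death Markov Neurons}
\subsection{Spike Flux as an Activation}
A Markov neuron is a CTMC on a finite set, with some transitions designated as spikes. Its rates $q_{ij}(I)$, $i\ne j$, are nonnegative affine functions of an input $I\in[I_{\min},I_{\max}]$. If $\pi(I)$ is its stationary law, its stationary spike flux is
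\[
F(I)=\sum_{\text{spikes }i\to j}\pi_i(I)\,q_{ij}(I).
\]
We need only the basic facts that a finite irreducible chain has a unique stationary law, and that positive weights satisfying detailed balance, $w_iq_{ij}=w_jq_{ji}$, are proportional to it \citep{norris1998}.

\begin{theorem}[Uniform approximation]
\label{thm:main}
Given a continuous $\phi:[I_{\min},I_{\max}]\to[0,\infty)$ and $\varepsilon>0$, some finite-state CTMC with rates affine in $I$ has a stationary spike flux $F$ with
\[
\sup_{I\in[I_{\min},I_{\max}]}|F(I)-\phi(I)|<\varepsilon .
\]
It can be taken to be a birth--death chain, irreducible at every input, whose spikes are its downward steps.
\end{theorem}

The first assertion is the theorem of \citet{jia2026}, who state it for nondecreasing $\phi$; monotonicity is not essential to their argument either. Appendix~\ref{app:proof} contains our whole proof.

\subsection{Choice of transition rates}
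Shift the input so that $I>0$. On a path, let the spike $k\to k-1$ have rate $r_k>0$, and let the reverse step have rate $r_kc_kI$. Detailed balance reads
\[
\pi_k/\pi_{k-1}=c_kI .
\]
The factor $r_k$ has canceled. Thus the $c_k$ determine where the chain spends its time, and the $r_k$ independently determine how fast it fires there. Now the ratio of two consecutive samples of a Gaussian is exponential in its center. For variance $N$ and center $N\log I$, that ratio has exactly the form $c_kI$. We use these $c_k$, and take the $r_k$ to be samples of the activation, raised slightly to keep them positive.

\section{Discussion}
The proof of \citet{jia2026} has four steps: identifying the binomial stationary weights; accounting for refractory states, which composes the flux with $g(z)=\rho z/(\rho+z)$; replacing the target by its preimage under $g$ and carrying the error back through $g$; and applying Bernstein's theorem. The usual proof of that theorem requires in turn the binomial variance, Chebyshev's inequality, and a split into near and far points. Here only a balance check and the final split remain. The cost is some setup: a logarithmic coordinate, a positive offset in the spike rates, and extra states below the input range.

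The Lipschitz estimate in Corollary~\ref{cor:rate} has the same order as the separate quantitative corollary of Jia and Xiao. It is not an improvement on theirs, since it has a larger constant and an additional exponentially small term. Both results concern stationary rates only, and leave finite-window sampling error aside.

\section{Conclusion}
A path with constant downward rates and affine upward rates already approximates every continuous nonnegative activation on a compact interval. Once the spike rates are separated from the stationary law, this follows from uniform continuity and the decay of a Gaussian.

\appendix

\section{Universal Approximation by a Birth--Death CTMC}
\label{app:proof}

An affine change of input preserves affine rates, so we may take the input interval to be $[1,e]$. (If it is a single point, first extend $\phi$ as a constant.) Write $I=e^s$ with $s\in[0,1]$. Put $\psi(x)=\phi(e^x)$ on $[0,1]$ and $\psi(x)=\phi(1)$ on $[-1,0]$.

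Fix an integer $N\ge1$ and $\eta>0$. The states are $-N,\ldots,N$. Set $r_{-N}=0$. For $-N<k\le N$, set $r_k=\psi(k/N)+\eta$ and introduce the transitions
\begin{equation}
\begin{aligned}
k&\to k-1 &&\text{at rate } r_k\quad\text{(spike)},\\
k-1&\to k &&\text{at rate } r_k\,e^{(1-2k)/(2N)}\,I .
\end{aligned}
\label{eq:rates}
\end{equation}
These rates are affine in $I$ and positive, so the chain is irreducible. The weights
\[
w_k=e^{-(k-Ns)^2/(2N)}
\qquad\text{satisfy}\qquad
\frac{w_k}{w_{k-1}}=e^{(1-2k)/(2N)}\,e^{s},
\]
which is the ratio of the upward to the downward rate in \eqref{eq:rates}. Detailed balance therefore holds, and
\begin{equation}
F(I)=\frac{\sum_k w_kr_k}{\sum_k w_k}.
\label{eq:flux}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\eta=\varepsilon/3$ and $M=\max\phi+\eta$, so that $\phi(I)$ and all the $r_k$ lie in $[0,M]$. By uniform continuity, there is $\delta\in(0,1)$ such that $|\psi(x)-\psi(y)|\le\eta$ whenever $|x-y|\le\delta$.

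If $|k/N-s|\le\delta$, then $k\ne-N$ and $|r_k-\phi(I)|\le2\eta$. Every other state has $w_k\le e^{-N\delta^2/2}$. The denominator in \eqref{eq:flux} exceeds $1/2$, because the state nearest to $Ns$ has weight at least $e^{-1/8}$. Hence
\[
|F(I)-\phi(I)|
\le\frac{\sum_k w_k\,|r_k-\phi(I)|}{\sum_k w_k}
\le\frac{2\varepsilon}{3}+2M(2N+1)\,e^{-N\delta^2/2}.
\]
The last expression does not depend on $I$, and is less than $\varepsilon$ for large $N$.
\end{proof}

\begin{corollary}[Lipschitz activations]
\label{cor:rate}
Suppose that $\phi$ is $L$-Lipschitz, with $L>0$, as a function of $(I-I_{\min})/(I_{\max}-I_{\min})$. For $\eta=L/(4\sqrt N)$, the $(2N+1)$-state chain \eqref{eq:rates} satisfies
\[
\|F-\phi\|_\infty\le\frac{4L}{\sqrt N}+\phi(I_{\min})\,e^{-N/2}.
\]
In particular, $O(\varepsilon^{-2})$ states give error $\varepsilon$.
\end{corollary}

\begin{proof}
Let $K$ have the stationary law, and let $j\ge0$ be an integer. Move each state with $|k-Ns|>j$ by $j$ steps toward $Ns$. This map is one-to-one, since no state reaches or crosses $Ns$. It multiplies each weight by at least $e^{j^2/(2N)}$, since $(a+j)^2\ge a^2+j^2$ for $a\ge0$. Thus $\Prob(|K-Ns|>j)\le e^{-j^2/(2N)}$, and
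\[
\E|K-Ns|\le\sum_{j\ge0}e^{-j^2/(2N)}\le1+\sqrt{\pi N/2}\le2.3\sqrt N .
\]
Also $\Prob(K=-N)\le w_{-N}/w_0\le e^{-N/2}$, and $\psi$ has Lipschitz constant at most $Le/(e-1)<1.6L$. Since $F(I)=\E\,r_K$,
\begin{align*}
|F(I)-\phi(I)|
&\le\eta+\E|\psi(K/N)-\psi(s)|+\psi(-1)\,\Prob(K=-N)\\
&\le(0.25+1.6\cdot2.3)\frac{L}{\sqrt N}+\phi(I_{\min})\,e^{-N/2},
\end{align*}
and $0.25+1.6\cdot2.3<4$.
\end{proof}

\begin{remark}
The theorem does not ask for refractory states, but they can be added afterwards. Replace each spike $k\to k-1$ by a spike $k\to R_k$ at rate $r_k$, followed by $R_k\to k-1$ at rate $\rho>0$. The weights $w_k$ on $k$ and $w_kr_k/\rho$ on $R_k$ balance inflow and outflow at every state. The flux becomes $F/(1+F/\rho)$, which differs from $F$ by at most $M^2/\rho$. For large $\rho$, the approximation therefore also holds for neurons that enter a refractory state after every spike.
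\end{remark}

\end{document}
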